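# Sharp Transport Bounds for Concentrated Differential Privacy and Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lower bounds for private learning rest on bounding the KL divergence between the outputs of a private mechanism under two data distributions $P$ and $Q$. For $\rho$-zero Concentrated Differential Privacy (zCDP), Azize and Basu bound this divergence by a transport cost, $\rho W_2^2(P,Q)$. We determine how far their bound can be improved. First, we show that the largest divergence achievable under $\rho$-zCDP equals $\inf_R\{\rho W_2^2(P,R)+\mathrm{KL}(R\|Q)\}$, up to an error of at most $40$ times its square root. This holds for every sample size, every budget and every pair of distributions, with arbitrarily dependent records. The proof uses a new mechanism that compares one noise variable with many data-dependent thresholds at no extra privacy cost. Then, we construct examples showing that the square-root error is unavoidable, and that every Gaussian mechanism can miss the leading term. Finally, we find the exact asymptotic regret of Bernoulli bandits under Interactive zCDP.

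## I. Introduction

A learner cannot do well in two conflicting environments unless it can tell them apart. Differential Privacy (DP) limits this ability. Thus, most lower bounds for private bandits start from one question: *how large can the KL divergence between two output distributions of a private mechanism be?*

Let $P$ and $Q$ be distributions on datasets of $n$ records, and let $\mathcal MP$ be the output law of a mechanism $\mathcal M$ on a dataset drawn from $P$. Azize and Basu [1, Theorem 6] prove that every $\rho$-zCDP mechanism satisfies
$$\mathrm{KL}(\mathcal MP\|\mathcal MQ)\le\rho\,W_2^2(P,Q),\qquad W_2^2(P,Q)\triangleq\inf\mathbb E[d(X,Y)^2].\tag{1}$$
Here, $d$ is the Hamming distance, and the infimum is over couplings of $X\sim P$ and $Y\sim Q$. They point to this transport problem as the route to the sharpest bound. However, even its exact solution can be far from the truth.

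**Example 1 (A rare side effect).** A treatment succeeds, fails, or causes a side effect. Let $n\ge8$, $\rho=1$, $P=p^{\otimes n}$ and $Q=q^{\otimes n}$, where
$$p=\left(\tfrac12+\tfrac1{\sqrt n},\ \tfrac12-\tfrac1{\sqrt n}-\tfrac1n,\ \tfrac1n\right),\qquad q=\left(\tfrac12,\tfrac12,0\right).$$
Every coupling changes at least $\sqrt n$ records on average, so the right side of (1) is at least $n$. The non-private divergence $\mathrm{KL}(P\|Q)$ is infinite. Now, let $R$ be obtained from $P$ by recording side effects as failures. Then $W_2^2(P,R)\le2$ and $\mathrm{KL}(R\|Q)\le4$. By Theorem 1 below, no private mechanism achieves a divergence above $6$.

The example pays for one part of the difference by transport and for the rest by a change of measure. *We prove that nothing more can be gained, up to a square-root error, for any pair of distributions.*

**Table I.** Comparison with [1]. The quantities $\mathrm{Env}_\rho$ and $\Gamma$ are defined in Section III, and $t_i$ is the total variation distance between the $i$-th marginals.

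| Quantity | Bound in [1] | Optimal value |
|---|---|---|
| Output KL, any $P,Q$ | $\le\rho W_2^2(P,Q)$ | $\mathrm{Env}_\rho-O(\sqrt{\mathrm{Env}_\rho})$ (Thm 1) |
| Output KL, product laws, $\rho\le1$ | $\le\rho(\sum t_i)^2+\rho\sum t_i(1-t_i)$ | $\Gamma\pm O(\sqrt\Gamma)$ (Cor. 1) |
| Regret per sub-optimal arm, $\rho\log T\to0$ | $\le(8\sqrt\beta+o(1))\sqrt{\log T/\rho}$, $\beta>3$ | $(1+o(1))\sqrt{\log T/\rho}$ (Thm 3) |

*Contributions.*

1. **The Optimal KL Bound.** We characterise the largest output divergence under zCDP, with the exact leading constant and an error that does not depend on $n$, $\rho$ or the data universe.
2. **Mechanism Design.** We construct a mechanism that attains the bound. It satisfies the stronger notion of Gaussian DP.
3. **Limits of Further Improvement.** We show that the order of the error is optimal for both small and large divergences. We also exhibit pairs on which all Gaussian mechanisms lose a constant factor.
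4. **Exact Regret.** We prove regret lower and upper bounds with the same constant for Bernoulli bandits under Interactive zCDP.

*Outline.* Section II reviews earlier work. Section III states the main result, and Section IV presents the mechanism. Section V gives the examples, and Section VI treats bandits. Complete proofs are in the appendices.

## II. Related Works

*a) Couplings and Private Testing.* Coupling arguments for private lower bounds are developed in [4], [5], [6] and [1]. Canonne et al. [7] pass through an intermediate distribution to find, up to constants, the sample complexity of pure-DP testing with i.i.d. records. Example 1 is in their spirit.

The closest result is by Jacobsen et al. [9]. For pure $\epsilon$-DP and i.i.d. records, they show that the optimal output divergence per record converges to $\inf_r\{\epsilon\,\mathrm{TV}(p,r)+\mathrm{KL}(r\|q)\}$. The easy half of Theorem 1 uses the same argument as their upper bound, which is also an instance of the shifted chain rule of [10]. Our contribution is the converse, for zCDP and without independence. In [9], the optimal statistic has bounded sensitivity and additive noise suffices. Theorem 2(c) shows that the Gaussian analogue of this approach fails.

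*b) Mechanism Design.* The works [17], [18] privatise e-values with noise calibrated to their sensitivity. We assume no sensitivity bound. Like the inverse sensitivity mechanism [13], our mechanism works with distances to other datasets. The idea that well-separated thresholds can share noise appears in the between-thresholds algorithm of [14]. We also borrow three analytic tools: the transport-entropy duality of [12], the gradient bound on $\Phi^{-1}$ of a probability from [15], and the proof of the weighted Pinsker inequality of [16].

*c) Regret under Privacy.* Azize et al. [8] find the exact regret constant of Bernoulli bandits under pure DP, using two successive changes of environment. Our lower bound adapts that idea to zCDP, for which [1] gives only minimax lower bounds. Our policy follows the double explore-then-commit pattern of [20], and its privacy analysis uses the Rényi filter argument of [19].

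## III. The Private KL Divergence

### A. Background

Records lie in a standard Borel space $\mathcal X$. A mechanism is a Markov kernel $x\mapsto\mathcal M_x$ on $\mathcal X^n$. Datasets $x,x'$ are neighbours if $d(x,x')=1$, and the sensitivity of a function is its largest change between neighbours. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $z_\pm=\max(\pm z,0)$.

**Definition 1 (zCDP [2] and GDP [3]).** A mechanism is $\rho$-zCDP if the Rényi divergences satisfy $D_\alpha(\mathcal M_x\|\mathcal M_{x'})\le\alpha\rho$ for all neighbours and all $\alpha>1$. It is $s$-GDP if $\mathcal M_x(E)\le\Phi(\Phi^{-1}(\mathcal M_{x'}(E))+s)$ for all neighbours and all events $E$.

We use three known facts.

- Every $\sqrt{2\rho}$-GDP mechanism is $\rho$-zCDP [3].
- Adding $\mathcal N(0,1)$ to a function of sensitivity $s$ is $s$-GDP [3].
- Under $\rho$-zCDP, $D_\alpha(\mathcal M_x\|\mathcal M_y)\le\alpha\rho\,d(x,y)^2$ for all $x,y$ and all $\alpha\ge1$. This is group privacy [2].

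Group privacy and Hölder's inequality give $\mathcal M_x(E)\le(e^{\alpha\rho d(x,y)^2}\mathcal M_y(E))^{1-1/\alpha}$. Optimising over $\alpha$ yields
$$\left|\sqrt{-\log\mathcal M_x(E)}-\sqrt{-\log\mathcal M_y(E)}\right|\le\sqrt\rho\;d(x,y)\tag{2}$$
for every event of positive probability.

### B. Main Result

**Definition 2.** For $\rho>0$, the *private KL divergence* and the *KL envelope* are
$$\mathrm{KL}_\rho(P\|Q)\triangleq\sup_{\mathcal M\ \rho\text{-zCDP}}\mathrm{KL}(\mathcal MP\|\mathcal MQ),\qquad \mathrm{Env}_\rho(P\|Q)\triangleq\inf_R\left\{\rho W_2^2(P,R)+\mathrm{KL}(R\|Q)\right\}.$$

The envelope is the Moreau–Yosida regularisation of relative entropy in Wasserstein distance, familiar from [11]. Taking $R=Q$ gives (1), and taking $R=P$ gives the data-processing bound.

**Theorem 1 (The Optimal KL Bound).** *For all $n$, all $\rho>0$ and all distributions $P,Q$ on $\mathcal X^n$,*
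$$\mathrm{KL}_\rho(P\|Q)\ \le\ \mathrm{Env}_\rho(P\|Q)\ \le\ \mathrm{KL}_\rho(P\|Q)+40\sqrt{\mathrm{KL}_\rho(P\|Q)}.$$
*This remains true if the supremum defining $\mathrm{KL}_\rho$ is restricted to $\sqrt{2\rho}$-GDP mechanisms.*

For independent records, we obtain the optimal form of the KL decomposition in [1, Theorem 7].

**Corollary 1 (Product Distributions).** *For $P=\bigotimes_ip_i$ and $Q=\bigotimes_iq_i$, let*
$$\Gamma\triangleq\inf_{r_1,\dots,r_n}\Big\{\rho\Big(\sum_i\mathrm{TV}(p_i,r_i)\Big)^2+\sum_i\mathrm{KL}(r_i\|q_i)\Big\}.$$
*Then $\Gamma-40\sqrt\Gamma\le\mathrm{KL}_\rho(P\|Q)\le\Gamma+\sqrt{\rho\Gamma}$.*

Theorem 1 has two consequences.

*1. The corrected transport method is complete.* Along any sequence of problems, the private divergence vanishes, stays bounded, or diverges exactly when the envelope does. In the last case, their ratio tends to one. Thus, any bound $\kappa$ on the output divergence of all zCDP mechanisms can be recovered, up to $40\sqrt\kappa$, by one coupling and one change of measure.

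*2. GDP costs no more than zCDP.* The two notions have the same optimal divergence to leading order, although GDP is the stronger requirement.

## IV. Mechanism Design

In this section, $\mathcal X$ is finite. Appendix B removes this restriction.

### A. The Dual Problem

Call $k:\mathcal X^n\to\mathbb R$ *admissible* for $Q$ if $\mathbb E_Qe^k\le1$. Define
$$g_k(x)\triangleq\min_y\{k(y)+\rho\,d(x,y)^2\}.$$

**Lemma 1 (Dual Form).** *$\mathrm{Env}_\rho(P\|Q)=\sup\{\mathbb E_Pg_k: k\text{ admissible for }Q\}$.*

One can read $k$ as non-private evidence against $Q$, and $g_k$ as the part of it that survives group privacy. Our task is to release this much evidence. The sensitivity of $g_k$ may vary widely across datasets, so a single noise scale for $g_k$ need not work.

### B. Algorithm

We put the noise inside the minimum, on the distance, and round the result. The noise has a flat top and Gaussian tails:
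$$f(z)\triangleq\tfrac14\phi(\xi(z)),\qquad \xi(z)\triangleq(|z|-w)_+,\qquad w\triangleq\tfrac32\sqrt{2\pi}<3.76.$$
This is a density because $2w\phi(0)=3$. Let $D(x,y)\triangleq\sqrt{2\rho}\,d(x,y)$. For $b\ge0$, define
$$\chi_b(u)\triangleq\begin{cases}\sqrt{b^2+u^2},&u\ge0,\\ b+u,&u<0.\end{cases}$$
Each $\chi_b$ is an increasing, $1$-Lipschitz bijection of $\mathbb R$.

> **Algorithm 1: The Envelope Mechanism**
>
> **Input:** Budget $\rho$, function $k$, dataset $x$.
> 1. Set $b(y)=\sqrt{2k(y)_+}$ and $H(x,z)=\min_y\chi_{b(y)}(D(x,y)+z)$.
> 2. Fix an integer $m\ge1$ with $12m\ge\max_{x'}H(x',0)$.
> 3. Sample $Z\sim f$.
> 4. Output $J=\#\{j\in[m]:H(x,Z)\ge12j\}$.

### C. Privacy and Utility Analysis

The output reveals where $Z$ falls among $m$ data-dependent thresholds. Changing one record may move these thresholds in different directions. The next lemma shows that this costs nothing if they are well separated.

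**Lemma 2 (Separated Thresholds).** *Let $\sigma_1,\dots,\sigma_m:\mathcal X^n\to\mathbb R$ each have sensitivity at most $s$, with $\sigma_{j+1}\ge\sigma_j+12$ everywhere. If $Z\sim f$, then releasing $\#\{j:\sigma_j(x)\le Z\}$ is $s$-GDP.*

**Proposition 1.** *Algorithm 1 is $\sqrt{2\rho}$-GDP. For every $P$, and every $Q$ for which $k$ is admissible, its output divergence $\kappa=\mathrm{KL}(\mathcal MP\|\mathcal MQ)$ satisfies $\mathbb E_Pg_k\le(\sqrt\kappa+15)^2$.*

*Proof Sketch.* On input $x$, the value $12J$ is at least $\sqrt{2g_k(x)_+}$ minus a variable of constant size. Under $Q$, it has a standard Gaussian upper tail after a constant shift. Thus, the output carries about $g_k(x)$ nats of evidence. Appendix A gives the details.

Rounding is too coarse for small divergences. There, a Gaussian mechanism suffices.

**Proposition 2.** *If $k$ is admissible for $Q$, there is a one-dimensional $\sqrt{2\rho}$-GDP Gaussian mechanism whose output divergence $\kappa$ satisfies $\mathbb E_Pg_k\le2\kappa+9\sqrt\kappa$.*

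## V. Limits of Further Improvement

By a *Gaussian mechanism*, we mean $F(x)+\mathcal N(0,\Sigma)$, for any statistic $F$ of any finite dimension and any fixed positive definite $\Sigma$.

**Theorem 2.** *Let $\mathcal X=\{0,1\}$ and $\rho=1$.*

*(a) If $P$ and $Q$ are point masses, then $\mathrm{KL}_\rho=\mathrm{Env}_\rho$.*

*(b) There are pairs with $\mathrm{KL}_\rho\to0$, and pairs with $\mathrm{KL}_\rho\to\infty$, for which $\mathrm{Env}_\rho\ge\mathrm{KL}_\rho+e^{-9}\sqrt{\mathrm{KL}_\rho}>0$.*

*(c) There are pairs with $\mathrm{KL}_\rho\to\infty$ on which every $\rho$-zCDP Gaussian mechanism has output divergence at most $(\frac{39}{41}+o(1))\mathrm{KL}_\rho$.*

Thus, the error term of Theorem 1 can be improved only in its numerical constant. For large divergences, Gaussian mechanisms always achieve half of the optimum by Proposition 2, but they cannot always achieve all of it. The proofs in Appendix C use only the scaled distance $\sqrt\rho\,d$. Repeating each coordinate $l$ times therefore gives the same examples for $\rho=1/l^2$.

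## VI. Exact Regret under Interactive zCDP

### A. Setting

There are $K\ge2$ Bernoulli arms with means $\mu\in(0,1)^K$, best mean $\mu^\star$ and gaps $\Delta_a=\mu^\star-\mu_a$. The regret is $\mathrm{Reg}_T=\sum_a\Delta_a\mathbb E[N_a(T)]$, where $N_a(T)$ counts the pulls of arm $a$.

We follow [1, Definitions 2 and 4]. A policy is a sequence of kernels $\pi_t$ from histories to arms, with no hidden state. In the privacy game, it recommends $o_t\sim\pi_t(\cdot\mid q_1,r_1,\dots,q_{t-1},r_{t-1})$. An adversary then picks an arm $q_t$, and $r_t$ is entry $(t,q_t)$ of a fixed reward table. The policy is *$\rho$-Interactive zCDP* if, for every adversary, $(o_1,\dots,o_T)$ is $\rho$-zCDP with respect to the rows of the table.

We allow the policy and the budget $\rho=\rho_T\in(0,1]$ to depend on $T$. A family of policies is *consistent* if $\mathrm{Reg}_T\le T^{o(1)}$ on every instance. For $0<u<v<1$, the quantity in Corollary 1 becomes
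$$\Gamma(n;u,v)=\min_{z\in[u,v]}\left\{\rho n^2(z-u)^2+n\,\mathrm{kl}(z,v)\right\},$$
where $\mathrm{kl}$ is the Bernoulli relative entropy. Let $n_T(u,v)$ be the real number $n>0$ at which $\Gamma(n;u,v)=\log T$.

### B. Algorithm

A *$\rho'$-noisy mean* of $n$ rewards is their average plus fresh $\mathcal N(0,1/(2\rho'n^2))$ noise. The policy *announces* a bit by spending one round on arm 1 for "yes" or on arm 2 for "no". It later reads the bit from its history, so it needs no hidden state.

> **Algorithm 2: Estimate, Verify, Commit**
>
> Set $L=\log T$, $\ell=L+\sqrt{L/\rho}$, $B=\lceil L^{1/10}\rceil$ and $\bar n=\lceil\ell B^3\rceil$. Stop whenever the horizon is reached.
> 1. **Estimate.** Pull each arm $a$ for $\lceil\ell/B\rceil$ rounds. For each $i\in[B]$, announce whether a $(\rho/B)$-noisy mean of these rewards is at least $i/B$. Let $\hat\mu_a$ be the fraction of "yes" answers, and let $\hat a$ maximise $\hat\mu_a$.
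> 2. **Allocate.** Set $u_a=\hat\mu_a+3/B$ and $v=\hat\mu_{\hat a}-4/B$. If $u_a<v$ and $n_T(u_a,v)\le\bar n$, call $a$ *short* and set $n_a=\lceil n_T(u_a,v)\rceil$. Otherwise, call $a$ *long* and set $n_a=\bar n$.
> 3. **Verify.** Pull each arm $n_a$ more times. Announce whether a $\rho$-noisy mean of its new rewards is within $3/B$ of $\hat\mu_a$.
> 4. **Commit.** If all answers in Step 3 are "yes", play $\hat a$ until the end. Otherwise, pull each arm $\bar n$ more times, play the arm whose new rewards have the largest $\rho$-noisy mean, and repeat that action until the end.

### C. Regret Analysis

**Theorem 3 (Exact Regret).** *Suppose that $\log(1/\rho_T)=o(\log T)$. On every fixed instance, every consistent family of $\rho_T$-Interactive zCDP policies satisfies*
$$\mathrm{Reg}_T\ge(1-o(1))\sum_{a:\Delta_a>0}\Delta_a\,n_T(\mu_a,\mu^\star).$$
*Algorithm 2 is $\rho_T$-Interactive zCDP, and its regret is at most $1+o(1)$ times this sum.*

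The proof is in Appendix D. The formula has three regimes.

*1. Low privacy.* If $\rho\log T\to\infty$, then $n_T\sim\log T/\mathrm{kl}(\mu_a,\mu^\star)$. This is the non-private rate of Lai and Robbins [21].

*2. Transition.* If $\rho\log T\to c\in(0,\infty)$, then $n_T\sim s\log T$, where $s$ solves $\min_z\{cs^2(z-\mu_a)^2+s\,\mathrm{kl}(z,\mu^\star)\}=1$. This $s$ is strictly larger than $1/\mathrm{kl}(\mu_a,\mu^\star)$.

*3. High privacy.* If $\rho\log T\to0$, each sub-optimal arm costs $(1+o(1))\sqrt{\log T/\rho}$, whatever its gap. Thus, the privacy term of AdaC-UCB [1] has the right order in $K$, $T$ and $\rho$, and its optimal constant is one.

In particular, privacy is asymptotically free on a fixed instance if and only if $\rho\log T\to\infty$.

## VII. Conclusion and Future Works

We show that the transport bound of [1] becomes sharp once it is combined with a change of measure. The resulting formula is attained by an explicit mechanism, has an error of optimal order, and determines the regret of Bernoulli bandits.

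Algorithm 1 minimises over all datasets, and we do not claim that it is efficient. Finding models in which it can be computed quickly is a natural next step. The lower bound of Theorem 3 uses the Interactive definition, and we leave open the exact constants under Table and View zCDP.

## Appendix A. Analysis of the Mechanisms

### A. Proof of Lemma 2

**Step 1: An inequality for one interval.** Let $\lambda\ge0$, and let $[u,v]$ have length at least $12$. We allow infinite endpoints, with $f(\pm\infty)=0$. We claim that
$$f(u)+f(v)\le\lambda\int_u^vf+2\int_u^v(\xi-\lambda)_+f.\tag{3}$$

Let $f_0=\min\{f(u),f(v)\}$. Since $|f'|=\xi f$,
$$f(u)+f(v)=2f_0+|f(u)-f(v)|\le2f_0+\int_u^v\xi f.$$

Suppose that the interval is bounded. Its part outside $[-w,w]$ consists of at most two intervals, with lengths $l_1+l_2\ge12-2w>4$. On each of them, $\xi-\lambda$ is affine with slope $\pm1$. Hence,
$$\int_u^v|\xi-\lambda|\ge\frac{l_1^2+l_2^2}4\ge2.$$
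As $f$ is unimodal, $f\ge f_0$ on $[u,v]$, so $2f_0\le\int_u^v|\xi-\lambda|f$. This also holds for an unbounded interval, where $f_0=0$. The identity $|\xi-\lambda|+\xi=\lambda+2(\xi-\lambda)_+$ now gives (3).

**Step 2: Moving the thresholds.** Fix neighbours $x,x'$. For $t\in[0,1]$, set $\sigma_j^t=(1-t)\sigma_j(x)+t\sigma_j(x')$, with $\sigma_0^t=-\infty$ and $\sigma^t_{m+1}=\infty$. These thresholds stay at least $12$ apart and move at speed at most $s$.

For a non-empty proper subset $E$ of $\{0,\dots,m\}$, let
$$p(t)=\sum_{j\in E}\int_{\sigma_j^t}^{\sigma_{j+1}^t}f\ \in(0,1).$$
We differentiate and sum (3) over these disjoint intervals. For every $\lambda\ge0$, this gives
$$|p'(t)|\le s\Big(\lambda p(t)+2\int_{\mathbb R}(\xi-\lambda)_+f\Big)=s\big(\lambda p(t)+\phi(\lambda)-\lambda\Phi(-\lambda)\big).$$
The equality holds because each of the two tails of $f$ contributes $\frac14\int_\lambda^\infty(z-\lambda)\phi(z)\,dz$ to the integral, and the flat part contributes nothing.

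**Step 3: Concluding.** If $p(t)\le1/2$, choose $\lambda=-\Phi^{-1}(p(t))$. Then $|p'(t)|\le s\,\phi(\Phi^{-1}(p(t)))$. If $p(t)>1/2$, the same bound follows by considering the complement of $E$. Thus, $\Phi^{-1}\circ p$ is $s$-Lipschitz. Since $p(0)$ and $p(1)$ are the probabilities of $E$ under $x$ and $x'$, the release is $s$-GDP. ∎

### B. Proof of Proposition 1

**Step 1: Privacy.** We have $H(x,Z)\ge12j$ if and only if
$$Z\ge\sigma_j(x)\triangleq\max_y\left\{\chi_{b(y)}^{-1}(12j)-D(x,y)\right\}.$$
By the triangle inequality, $\sigma_j$ has sensitivity at most $\sqrt{2\rho}$. Since $\chi_b$ is increasing and $1$-Lipschitz, $\chi_b^{-1}(12j+12)\ge\chi_b^{-1}(12j)+12$. Hence, $\sigma_{j+1}\ge\sigma_j+12$, and Lemma 2 applies.

**Step 2: The output under $Q$.** Let $s_j=(12j-w)_+$ and $S=s_J$. On input $Y\sim Q$, choosing $y=Y$ in the minimum gives
$$12J\le\sqrt{b(Y)^2+Z_+^2}\le w+\sqrt{b(Y)^2+(Z-w)_+^2}.$$
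Thus, $S^2/2\le k(Y)_++(Z-w)_+^2/2$. The Gaussian tail bound gives $\Pr[(Z-w)_+^2/2\ge t]\le e^{-t}$ for every real $t$. Conditioning on $Y$, we get
$$\mathcal MQ(j)\le\Pr[S\ge s_j]\le e^{-s_j^2/2}\,\mathbb E_Qe^{k_+}\le2e^{-s_j^2/2}.\tag{4}$$

**Step 3: Lower bounding the divergence.** From now on, the input is $X\sim P$. Let $\tau=(\mathbb ES^2)^{1/2}$. Gibbs' inequality with the weights $2^{-j-1}$ bounds the entropy of $J$ by $(1+\mathbb EJ)\log2$. Also, $\mathbb EJ\le(\tau+w)/12$. Together with (4), this yields
$$2\kappa\ge\tau^2-2\Big(2+\frac{\tau+w}{12}\Big)\log2\ge\tau^2-\frac\tau8-3.3.$$
The right side is at least $(\tau-2)^2$ when $\tau\ge2$. Hence, $\tau\le\sqrt{2\kappa}+2$.

**Step 4: The output under $P$.** Let $h(x)=H(x,0)$, so that $h^2/2=g_{k_+}\ge g_k$. The function $H(x,\cdot)$ is increasing and $1$-Lipschitz, so $H(X,Z)\ge h(X)-Z_-$. If $J<m$, then $H(X,Z)<12J+12$. If $J=m$, then $h(X)\le12J$. In both cases,
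$$h(X)\le S+w+12+Z_-.$$
Direct integration gives $\mathbb EZ_-^2=(w^2+3.5)/4<9$. By Minkowski's inequality and Step 3, $(\mathbb E_Ph^2)^{1/2}\le\sqrt{2\kappa}+21$. Since $21/\sqrt2<15$, the claim follows. ∎

### C. Proof of Proposition 2

**Step 1: The statistic.** Let $\bar k=(1+k)_+$ and $\bar h(x)=\min_y\sqrt{2\bar k(y)+D(x,y)^2}$. This function has sensitivity at most $\sqrt{2\rho}$, so $O=\bar h(x)+\mathcal N(0,1)$ is $\sqrt{2\rho}$-GDP. Moreover,
$$g_k+1\le\bar h^2/2\le\bar k\le e^k.$$
In particular, $\mathbb E_Q\bar h^2/2\le1$. Let $V=O^2/4$. Since $\mathbb E[V\mid x]=(\bar h(x)^2+1)/4$, we obtain
$$\mathbb E_Pg_k\le2(\mathbb E_PV-\mathbb E_QV).$$

**Step 2: Changing the measure.** A Gaussian integral gives $\mathbb E_Qe^V=\sqrt2\,\mathbb E_Qe^{\bar h^2/2}\le\sqrt2(1+e)<6$. For $\lambda\in(0,1]$, the power series gives $e^{\lambda V}\le1+\lambda V+\lambda^2(e^V-1)$. Therefore, $\log\mathbb E_Qe^{\lambda V}\le\lambda\mathbb E_QV+5\lambda^2$.

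The Donsker–Varadhan inequality $\kappa\ge\lambda\mathbb E_PV-\log\mathbb E_Qe^{\lambda V}$ now implies
$$\mathbb E_Pg_k\le2\kappa/\lambda+10\lambda.$$
We conclude by taking $\lambda=\min\{1,\sqrt{\kappa/5}\}$, or $\lambda\to0$ if $\kappa=0$. ∎

## Appendix B. The Optimal KL Bound

### A. Proof of Lemma 1

By the Donsker–Varadhan formula, $\mathrm{KL}(R\|Q)$ is the supremum of $\mathbb E_Rk$ over the convex set of admissible $k$. Hence,
$$\mathrm{Env}_\rho(P\|Q)=\min_\gamma\sup_k\mathbb E_{(X,Y)\sim\gamma}\left[\rho\,d(X,Y)^2+k(Y)\right],$$
where $\gamma$ ranges over the compact convex set of joint laws with first marginal $P$. The objective is affine in each argument, so the minimax theorem allows us to exchange the two operations. For fixed $k$, the minimum over $\gamma$ is $\mathbb E_Pg_k$. ∎

### B. Proof of Theorem 1

**Step 1: The left inequality.** Let $\mathcal M$ be $\rho$-zCDP, and let $\gamma$ be a coupling of $P$ and $R$. The joint laws
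$$R(dy)\,\gamma(dx\mid y)\,\mathcal M_x(do)\qquad\text{and}\qquad Q(dy)\,\gamma(dx\mid y)\,\mathcal M_y(do)$$
have output marginals $\mathcal MP$ and $\mathcal MQ$. Data processing, the chain rule and group privacy give
$$\mathrm{KL}(\mathcal MP\|\mathcal MQ)\le\mathrm{KL}(R\|Q)+\mathbb E_\gamma\mathrm{KL}(\mathcal M_X\|\mathcal M_Y)\le\mathrm{KL}(R\|Q)+\rho\,\mathbb E_\gamma d(X,Y)^2.$$
We take the infimum over $R$ and $\gamma$.

**Step 2: The right inequality for finite $\mathcal X$.** Let $\kappa$ be the supremum of the output divergence over $\sqrt{2\rho}$-GDP mechanisms, so that $\kappa\le\mathrm{KL}_\rho\le\rho n^2$. Lemma 1 and Propositions 1 and 2 give
$$\mathrm{Env}_\rho\le\min\{2\kappa+9\sqrt\kappa,\ \kappa+30\sqrt\kappa+225\}.$$
The first term is at most $\kappa+40\sqrt\kappa$ when $\sqrt\kappa\le31$, and the second is at most this quantity otherwise.

**Step 3: General $\mathcal X$.** Identify $\mathcal X$ with a Borel subset of the compact space $\{0,1\}^{\mathbb N}$. Let $P_l,Q_l$ be the laws obtained by setting to zero all bits after the $l$-th in every record. They converge weakly to $P,Q$.

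Processing records one by one preserves GDP. Hence, Step 2 gives $\mathrm{Env}_\rho(P_l\|Q_l)\le\kappa+40\sqrt\kappa$, with $\kappa$ defined for $(P,Q)$. Let $\gamma_l$ be an optimal joint law for $(P_l,Q_l)$, and let $\gamma$ be a weak limit point. Its first marginal is $P$, and we call the second one $R$.

The function $d^2$ is lower semicontinuous, and KL is jointly lower semicontinuous under weak convergence. Thus,
$$\rho\,\mathbb E_\gamma d(X,Y)^2+\mathrm{KL}(R\|Q)\le\kappa+40\sqrt\kappa.$$
In particular, $R\ll Q$, so $R$ is a distribution on $\mathcal X^n$. ∎

### C. Proof of Corollary 1

Let $R$ have marginals $r_i$, and put $t=\sum_i\mathrm{TV}(p_i,r_i)$. Every coupling of $P$ and $R$ has $\mathbb Ed^2\ge(\mathbb Ed)^2\ge t^2$. Since $Q$ is a product, $\mathrm{KL}(R\|Q)\ge\sum_i\mathrm{KL}(r_i\|q_i)$. Thus, $\mathrm{Env}_\rho\ge\Gamma$. Either $\mathrm{KL}_\rho\ge\Gamma$, or Theorem 1 gives $\Gamma\le\mathrm{KL}_\rho+40\sqrt\Gamma$.

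Conversely, take $R=\bigotimes_ir_i$. The product of maximal couplings has $\rho\,\mathbb Ed^2\le\rho t^2+\rho t$, and $\rho t=\sqrt\rho\sqrt{\rho t^2}$. Letting $(r_i)$ approach the infimum gives $\mathrm{Env}_\rho\le\Gamma+\sqrt{\rho\Gamma}$. ∎

## Appendix C. Proof of Theorem 2

**(a)** For $P=\delta_x$ and $Q=\delta_y$, the envelope is $d(x,y)^2$. Releasing $d(\cdot,x)+\mathcal N(0,1/2)$ attains it.

**(b) Small divergences.** Let $n=1$, $P=\mathrm{Ber}(p)$ and $Q=\delta_0$. Only $R=Q$ has finite cost, so $\mathrm{Env}_\rho=p$. For every $1$-zCDP mechanism,
$$\mathrm{KL}(\mathcal MP\|\mathcal MQ)\le\chi^2(\mathcal MP\|\mathcal M_0)=p^2\chi^2(\mathcal M_1\|\mathcal M_0)\le(e^2-1)p^2,$$
where $\chi^2=e^{D_2}-1$ is the chi-squared divergence. The claim follows as $p\to0$.

**(b) Large divergences.** Let $x=0^n$, $y=1^n$ and $q=e^{-n^2}$. Take $P=\delta_x$ and $Q=q\delta_x+(1-q)\delta_y$. The Gibbs variational formula gives
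$$\mathrm{Env}_\rho=-\log\big(q+(1-q)e^{-n^2}\big)\in[n^2-\log2,\ n^2].$$
Fix a $1$-zCDP mechanism, and let $\Lambda=\log(d\mathcal M_x/d\mathcal M_y)$. Since $\mathcal MQ\ge q\mathcal M_x$ and $\mathcal MQ\ge\frac12\mathcal M_y$,
$$\mathrm{KL}(\mathcal MP\|\mathcal MQ)\le\mathbb E_{\mathcal M_x}\min\{n^2,\Lambda\}+\log2.$$

The event $E=\{\Lambda>(n-1)^2\}$ satisfies $\mathcal M_y(E)\le e^{-(n-1)^2}$. Let $z$ be at distance $2$ from $x$ and $n-2$ from $y$. By (2), $\mathcal M_z(E)\le e^{-1}$, and so $\mathcal M_z(E^c)\ge e^{-1}$. A second use of (2) gives $\mathcal M_x(E^c)\ge e^{-9}$. Therefore,
$$\mathrm{KL}_\rho\le n^2-e^{-9}(2n-1)+\log2.$$
For large $n$, the gap to the envelope is at least $e^{-9}n\ge e^{-9}\sqrt{\mathrm{KL}_\rho}$. Also, $\mathrm{KL}_\rho\to\infty$ by Theorem 1.

**(c) Step 1: The pair.** Let $n=6m$. Let $x_1,x_2,x_3$ be the indicators of disjoint blocks of sizes $(l_1,l_2,l_3)=(2m,m,3m)$. Their distances are $d_{12}=3m$, $d_{23}=4m$ and $d_{13}=5m$. With $q=e^{-16m^2}$, take
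$$P=\tfrac12(\delta_{x_1}+\delta_{x_2}),\qquad Q=q\delta_{x_2}+(1-q)\delta_{x_3}.$$
Set $k(x_2)=16m^2-\log2$, $k(x_3)=-\log2$, and $k=25m^2$ elsewhere. This $k$ is admissible, with $g_k(x_1)=25m^2-\log2$ and $g_k(x_2)=16m^2-\log2$. Lemma 1 and Theorem 1 give $\mathrm{KL}_\rho\ge\frac{41}2m^2-O(m)$.

**Step 2: Gaussian mechanisms.** After a linear change of coordinates, $\Sigma=I/2$. Then $\mathrm{KL}(\mathcal M_x\|\mathcal M_y)=\|F(x)-F(y)\|^2$, which is at most $d(x,y)^2$ by privacy. Write $e_{ij}=\|F(x_i)-F(x_j)\|$. Convexity of KL and the bounds $\mathcal MQ\ge q\mathcal M_{x_2}$ and $\mathcal MQ\ge\frac12\mathcal M_{x_3}$ give
$$\mathrm{KL}(\mathcal MP\|\mathcal MQ)\le\tfrac12\left(\min\{16m^2+e_{12}^2,\ e_{13}^2\}+e_{23}^2\right)+\log2.\tag{5}$$

The vectors $v_i=(F(x_i)-F(0^n))/l_i$ have norm at most one. Since $\|v_1+v_2+v_3\|^2\ge0$, some pair $i\ne j$ has $\langle v_i,v_j\rangle\ge-1/2$. For this pair,
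$$e_{ij}^2\le l_i^2+l_j^2+l_il_j=d_{ij}^2-l_il_j\le d_{ij}^2-2m^2.$$
Whichever pair it is, (5) is at most $\frac{39}2m^2+\log2$. ∎

## Appendix D. Proof of Theorem 3

Constants in this appendix may depend on $K$ and the instance, but not on $T$ or $\rho$. We use $L$, $\ell$, $B$ and $\bar n$ from Algorithm 2. The assumption on $\rho_T$ gives $\ell=T^{o(1)}$.

### A. Preliminary Results

Suppose that two processes on a finite alphabet have conditional laws $p_t,p_t'$, with $\sum_tD_\alpha(p_t\|p'_t)\le c$ along every path. Then their joint laws have $D_\alpha\le c$. Indeed,
$$\prod_t\left(\frac{p_t(o_t)}{p_t'(o_t)}\right)^\alpha e^{-(\alpha-1)D_\alpha(p_t\|p_t')}$$
has mean one under the second process. We call this the *filter bound* [19]. We also use that zCDP is preserved by data-independent mixing, since $e^{(\alpha-1)D_\alpha}$ is jointly convex.

**Lemma 3.** *A policy is $\rho$-Interactive zCDP if and only if*
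$$\sum_{t=1}^TD_\alpha\big(\pi_t(\cdot\mid\mathcal H_{t-1})\,\|\,\pi_t(\cdot\mid\mathcal H'_{t-1})\big)\le\alpha\rho$$
*for all $\alpha>1$ and all histories $\mathcal H_T,\mathcal H'_T$ that have the same actions and differ in at most one reward.*

*Proof.* As in [1, Theorem 1], use tables with constant rows and an adversary who plays a fixed action sequence. The view is a product measure, so its Rényi divergence is the displayed sum.

Conversely, fix a deterministic adversary and neighbouring tables. Along every sequence of recommendations, the two histories have the same actions and differ in at most one reward. The filter bound applies. Randomised adversaries follow by mixing. ∎

**Lemma 4.** *Fix $0<u<v<1$.*

*(i) $\Gamma(cn;u,v)\ge c\,\Gamma(n;u,v)$ for $c\ge1$, and $n_T(u,v)=\Theta(\ell)$.*

*(ii) As $(u',v')\to(u,v)$, the ratios $\Gamma(n;u',v')/\Gamma(n;u,v)$ and $n_T(u',v')/n_T(u,v)$ tend to one, uniformly in $n$, $\rho$ and $T$.*

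*(iii) A $\rho$-noisy mean of $n$ i.i.d. Bernoulli variables with mean at least $v$ is at most $u$ with probability at most $e^{-\Gamma(n;u,v)}$.*

*Proof.* (i) The first claim holds for each $z$. One of $z-u$ and $v-z$ is at least $(v-u)/2$. With Pinsker's inequality and the choices $z\in\{u,v\}$, this gives $\Gamma=\Theta(\min\{\rho n^2,n\})$, and the second claim follows.

(ii) Write $z=u+\theta(v-u)$. The two terms of $\Gamma$ are $\rho n^2\theta^2$ and $n(1-\theta)^2$, each multiplied by a positive continuous function of $(\theta,u,v)$. Here we use that $\mathrm{kl}(z,v)/(v-z)^2$ extends to a positive continuous function on $(0,1)^2$. Uniform continuity over $\theta\in[0,1]$ proves the claim for $\Gamma$, and (i) transfers it to $n_T$.

(iii) By monotonicity, we may assume that the mean is $v$. The minimiser $z$ is interior, so
$$\lambda\triangleq2\rho n(z-u)=\log\frac{v(1-z)}{z(1-v)}>0.$$
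For this $\lambda$, we have $\log(1-v+ve^{-\lambda})=-\lambda z-\mathrm{kl}(z,v)$. The Chernoff bound for the noisy sum therefore has exponent
$$\lambda nu-\lambda nz-n\,\mathrm{kl}(z,v)+\frac{\lambda^2}{4\rho}=-\Gamma(n;u,v).\qquad∎$$

### B. The Lower Bound

**Step 1: Choosing the alternative.** Fix a sub-optimal arm $a$ and $\eta\in(0,1)$. Let $n=\lfloor(1-\eta)n_T(\mu_a,\mu^\star)\rfloor$ and $E=\{N_a(T)\le n\}$. By Lemma 4, there is a $v\in(\mu^\star,1)$, independent of $T$, with
$$\Gamma(n;\mu_a,v)\le(1-\eta/2)L.$$
Let $\mu'$ be the instance in which arm $a$ has mean $v$ and the other means are unchanged. The regret on $\mu'$ is at least $(v-\mu^\star)(T-n)\Pr_{\mu'}(E)$. Since $n=T^{o(1)}$, consistency gives $\Pr_{\mu'}(E)\le T^{-1+o(1)}$.

**Step 2: From the policy to a mechanism.** For $x\in\{0,1\}^n$, run the policy as follows. The $i$-th pull of arm $a$ returns $x_i$ if $i\le n$, and $0$ otherwise. The other arms return rewards drawn in advance from their distributions. Let $\mathcal M_x$ be the law of the action sequence.

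Condition on the rewards of the other arms. Along any action sequence, neighbouring inputs produce histories that differ in at most one reward. By Lemma 3, the filter bound and mixing, $\mathcal M$ is $\rho$-zCDP.

Whether $E$ occurs does not depend on the rewards of arm $a$ after the $n$-th. Thus, with $P=\mathrm{Ber}(\mu_a)^{\otimes n}$ and $Q=\mathrm{Ber}(v)^{\otimes n}$, we have $\mathcal MP(E)=\Pr_\mu(E)$ and $\mathcal MQ(E)=\Pr_{\mu'}(E)$.

**Step 3: Transport and change of measure.** Suppose that $\mathcal MP(E)\ge2c>0$ for infinitely many $T$. For these $T$, an input $X\sim P$ has $\mathcal M_X(E)\ge c$ with probability at least $c$.

Let $z$ attain $\Gamma(n;\mu_a,v)$, and let $R=\mathrm{Ber}(z)^{\otimes n}$. Couple $X$ with $Y\sim R$ monotonically in each coordinate, so that $d(X,Y)\sim\mathrm{Bin}(n,z-\mu_a)$. Then:

- The variable $\sqrt\rho\,d(X,Y)$ has mean $\sqrt\rho\,n(z-\mu_a)\le\sqrt L$. Its variance is at most $\sqrt L$, because $\rho\le1$.
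- The variable $\log(R(Y)/Q(Y))$ has mean $n\,\mathrm{kl}(z,v)\le L$. Its variance is $O(n(v-z)^2)=O(L)$, because $z\in[\mu_a,v]$.

By Chebyshev's inequality, with probability at least $c/2$ we have simultaneously
$$\mathcal M_X(E)\ge c,\qquad\sqrt\rho\,d(X,Y)\le\sqrt\rho\,n(z-\mu_a)+O(L^{1/4}),\qquad\log\frac{R(Y)}{Q(Y)}\le n\,\mathrm{kl}(z,v)+O(\sqrt L).$$
On this event, (2) gives $-\log\mathcal M_Y(E)\le\rho n^2(z-\mu_a)^2+O(L^{3/4})$. Hence,
$$\mathcal MQ(E)=\mathbb E\left[\frac{Q(Y)}{R(Y)}\mathcal M_Y(E)\right]\ge\frac c2\,e^{-\Gamma(n;\mu_a,v)-O(L^{3/4})}\ge T^{-1+\eta/2-o(1)}.$$
This contradicts Step 1. Therefore, $\Pr_\mu(E)\to0$ and $\mathbb E[N_a(T)]\ge(1-o(1))n$. We sum over the arms and let $\eta\to0$. ∎

### C. The Upper Bound

**Step 1: Privacy.** On an arbitrary history, Algorithm 2 reads its bits and its final choice from the recorded actions, treating any arm other than 1 as "no". It computes each mean from the rounds scheduled for that mean. Thus, a fixed action sequence determines the whole schedule.

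Only the announcements and the noisy maximum depend on rewards. Each reward enters either $B$ Gaussian mechanisms of budget $\rho/B$, or at most one of budget $\rho$. Lemma 3 gives $\rho$-Interactive zCDP.

**Step 2: Concentration.** The error of a $\rho'$-noisy mean of $n$ rewards is sub-Gaussian with variance proxy $\frac1{4n}+\frac1{2\rho'n^2}$. This has two consequences.

- In the estimation phase, the proxy is at most $B^3/L$. With probability $1-e^{-\Omega(\sqrt L)}$, all $KB$ errors are below $1/B$. Then $|\hat\mu_a-\mu_a|\le2/B$ for every arm, and we call the estimates *accurate*.
- For a $\rho$-noisy mean of $\bar n$ rewards, the proxy is at most $1/(LB^3)$. Its error reaches $1/B$ with probability at most $2e^{-LB/2}\le2/T$.

We take $T$ large enough that all phases fit within the horizon and $8/B$ is below every positive gap.

**Step 3: The cost of committing.** Condition on any outcome of the estimation phase, accurate or not. Fix an optimal arm $a^\star$. Except with probability $2K/T$, every long arm has verification error below $1/B$.

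Suppose that this holds and that all answers in the verification phase are "yes". Then $|\mu_a-\hat\mu_a|<4/B$ for every long arm. The arm $\hat a$ is long, so $\mu^\star\ge\mu_{\hat a}>v$. There are two cases.

- If $a^\star$ is long, then $\Delta_{\hat a}<8/B$, so $\hat a$ is optimal.
- If $a^\star$ is short, its noisy mean was at most $u_{a^\star}$, although $\mu^\star>v$. By Lemma 4(iii), this has probability at most $1/T$.

If some answer is "no", the noisy maximum selects a sub-optimal arm with probability at most $2K/T$. Hence, the commitment contributes $O(1)$ to the regret.

**Step 4: The cost of exploring.** Estimation and announcements take $O(\ell/B+B)=o(\ell)$ rounds.

Suppose that the estimates are accurate. Every optimal arm then has $u_a>v$ and is long. For a sub-optimal arm, $(u_a,v)$ is within $O(1/B)$ of $(\mu_a,\mu^\star)$. By Lemma 4, this arm is short for large $T$, and
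$$n_a=(1+o(1))\,n_T(\mu_a,\mu^\star)=\Theta(\ell).$$
All verification errors then have variance proxy $O(1/L)$. Thus, some answer is "no" with probability at most $e^{-\Omega(L/B^2)}$.

Overall, inaccurate estimates or a "no" in verification occur with probability $e^{-\Omega(\sqrt L)}$. They cost at most $2K\bar n=O(\ell B^3)$ rounds of exploration, which is $o(\ell)$ in expectation. Combining these bounds gives
$$\mathrm{Reg}_T\le\sum_{a:\Delta_a>0}\Delta_a\,n_T(\mu_a,\mu^\star)+o(\ell).$$
If some arm is sub-optimal, the sum is $\Theta(\ell)$ by Lemma 4(i). Otherwise, the regret is zero. ∎
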